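# A tight bound on the number of augmentations of dual tree algorithms for the transportation problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kleinschmidt and Schannath solve the transportation problem with $m$ supply nodes and $n\le m$ demand nodes by $O(m\log m)$ augmentations. We study the algorithms which can be built from their operations. Supplies are released irrevocably on arcs of zero reduced cost. Apart from small corrections, flow is moved on shortest paths from demand nodes with a surplus to demand nodes with a deficit. Costs are seen only through the dual solution and its tight arcs. For large $n$ and $m\ge 200n$ every such algorithm, even an adaptive and randomized one, needs $\Omega(m\log n)$ augmentations in the worst case. If augmentations never overfill their target, this holds for all $m\ge n$. We also give a deterministic strongly polynomial algorithm of this type with $O(m\log n)$ augmentations.

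*Keywords:* Transportation problem; Excess scaling; Lower bound; Strongly polynomial algorithm

## 1. Introduction

We are given $m$ *rows* with positive integer supplies $a_i$ and $n$ *columns* with positive integer demands $b_j$, where $m\ge n\ge2$ and $\sum_i a_i=\sum_j b_j=:A$. We write $a^*:=\max_i a_i$. Of the pairs $(i,j)$, $k$ are arcs, with integer costs $c_{ij}$. The transportation problem (TP) asks for a flow $x\ge0$ on the arcs which minimizes $\sum c_{ij}x_{ij}$ subject to

$$\sum_j x_{ij}=a_i\quad(1\le i\le m),\qquad \sum_i x_{ij}=b_j\quad(1\le j\le n).\tag{1.1}$$

We assume that (1.1) is feasible. Logarithms are to base 2.

Orlin [8] refined the scaling method of Edmonds and Karp [5] to a strongly polynomial algorithm which solves TP with $O(m\log m)$ augmentations. Kleinschmidt and Schannath [7] adapted it to the case where $m$ is much larger than $n$. Their algorithm STP ships the supplies in installments to cheapest columns and computes shortest paths only between columns. The time for one augmentation drops from $O(k+m\log m)$ to $O(k+n\log n)$, but the bound on the number of augmentations stays the same.

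STP makes several choices which its operations do not force. It halves a common step size, it truncates all supplies at the same bit, and it makes no use of earlier trees. We ask how many augmentations could be saved by other choices.

In Section 2 we define *dual tree algorithms*. They have the operations of STP and access the costs only through these operations. They are free to choose all nodes and amounts. For this class we prove the following.

- For large $n$ and $m\ge200n$, $\Omega(m\log n)$ augmentations are necessary, even with randomization. If no augmentation overfills its target, $m\ge n$ suffices (Theorem 1, Section 3).
- For all $m\ge n$, $O(m\log n)$ augmentations are sufficient, with running time $O(m\log n\,(k+n\log n))$ (Theorem 2, Sections 4 and 5).

Thus the remaining $\log m$ in the bound of [7] can also be replaced by $\log n$, and within the class the count cannot be lowered further. In particular, the count of STP is optimal up to a constant factor when $m\ge 200n$ is polynomially bounded in $n$.

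The classical bad examples for shortest path augmentations are those of Zadeh [10]; see also Disser and Skutella [4]. They are exponential for methods without scaling, and scaling disposes of them. We know of no published superlinear bound for TP which holds for arbitrary adaptive scaling rules. Our examples use the well-known fact that optimal flows for Monge costs do not cross [6]. The upper bound builds on the activation analysis of [7, 8] and uses the thresholds of [1, Section 10.7].

The lower bound counts augmentations in the stated class and is not a time bound for arbitrary algorithms. It does not cover Orlin's original algorithm, whose paths may start at rows, or the almost linear weakly polynomial method of [3]. For very unbalanced problems the time bounds $O(mn^2\log^2m)$ of [9] and $O(mn^2(\log m+n\log n))$ of [2] are better than ours. The role of Theorem 2 is to show that Theorem 1 is tight.

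## 2. Dual tree algorithms

As in [7], missing arcs are treated as arcs of prohibitive cost which need not be stored. For a flow $x\ge0$ the *excess* of row $i$ is $\bar a_i:=a_i-\sum_jx_{ij}$. The *load* of column $j$ is $\ell_j:=\sum_ix_{ij}$, and $\bar b_j:=\ell_j-b_j$. The column has a *surplus* $\bar b_j$ if $\bar b_j>0$ and a *deficit* $-\bar b_j$ if $\bar b_j<0$. We always have $\bar a_i\ge0$, and

$$\text{total deficit}=\text{total surplus}+\text{total row excess}.\tag{2.1}$$

Given column prices $v$, the arc $(i,j)$ is *tight* if $j$ minimizes $c_{ij}-v_j$. Arcs with positive flow, *positive arcs* for short, will always be tight. By complementary slackness $x$ is then optimal as soon as (1.1) holds.

An *alternating path* is a simple path $j_0,i_1,j_1,\dots,i_l,j_l$ of tight arcs between two columns in which all arcs $(i_h,j_{h-1})$ are positive. An *augmentation* of amount $\alpha\ge0$ subtracts $\alpha$ on these arcs and adds $\alpha$ on the other arcs of the path. The flow must remain nonnegative, so $\alpha\le a^*$.

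We use the procedure "Maketree" of [7]. Given a surplus column $r$, the *root*, it computes prices $v'$ such that

$$v'_r=v_r,\quad\text{all positive arcs are tight, and every column is reached from } r \text{ by an alternating path.}\tag{2.2}$$

These conditions determine $v'$. Indeed, they say that $v'_j-v_r$ is the distance from $r$ to $j$ if a move from $j'$ to $j''$ through a row $i$ with $x_{ij'}>0$ has length $c_{ij''}-c_{ij'}$. If the positive arcs form a forest, "Maketree" extends it to a tree of tight arcs whose paths from $r$ to the columns are alternating. This takes time $O(k+n\log n)$ [7, Lemma 1].

Starting from $x=0$ and $v=0$, we allow three kinds of steps.

*Row step.* Choose a tight arc $(i,j)$ and increase its flow by at most $\bar a_i$.

*Tree step.* Choose a surplus column $r$ and apply "Maketree". Then choose a deficit column $t$ and augment by any admissible amount along an alternating path from $r$ to $t$. The step *overfills* if $t$ has a surplus afterwards.

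*Correction.* Augment between any two columns along a path of positive arcs. The amounts of all corrections add up to at most $A/n$.

The *opening* of a run lasts until the total deficit is at most $a^*$ for the first time.

**Definition.** A *dual tree algorithm* is an algorithm for TP which, during the opening, changes $x$ and $v$ only by these steps. Its choices in the opening may depend in any way on $a$, $b$, random bits, and the present and earlier flows, prices, tight arcs and costs of tight arcs.

Tree steps and corrections count as augmentations. Row steps and all other computations are free. The lower bound counts only the opening, which is why nothing is required afterwards.

Both algorithms of [7], NTP and STP, are dual tree algorithms, and they do not overfill in the opening. (The cheapest arc of a new row in STP is understood with respect to the current prices.) For STP we have to check that no contraction occurs in the opening. A contraction in the phase with step size $\Delta$ requires $a^*>4(m+n)\Delta$, which excludes the first phase. The preceding phase ended with all row excesses below $2\Delta$, and with all surpluses or all deficits below $2\Delta$. By (2.1) the total deficit was then below $2(m+n)\Delta<a^*$.

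## 3. The lower bound

**Theorem 1.** *There are constants $\gamma>0$ and $n_0$ with the following property. For $m\ge n\ge n_0$ there is a distribution of $m\times n$ transportation problems, with all arcs present, supplies below $2n$ and costs in $[0,mn]$, on which every dual tree algorithm which does not overfill in the opening makes at least $\gamma m\log n$ augmentations with probability at least $1/2$. If $m\ge200n$, this holds for every dual tree algorithm.*

In our problems the rows leave one column in a hidden order and have to travel through many other columns. Since roots must have a surplus, the rows which leave late have already shipped nearly all of their supplies. A few augmentations can move many such rows only if their amounts describe many random supplies accurately. A counting argument will exclude this.

Asymptotic notation refers to $n\to\infty$, uniformly in $m$, and inequalities are claimed for large $n$. Put

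$$g:=\lfloor n^{1/5}\rfloor,\qquad N:=g^3,\qquad F:=\lfloor m/g^4\rfloor\ge g,\qquad \varepsilon:=2^{-15}.$$

In this section all supplies, demands and flows are divided by $n$.

*Supplies.* Let $U_1,\dots,U_m$ be independent and uniform in $[1,2)$, and let $a_i:=\lfloor nU_i\rfloor/n$. Then $m\le A<2m$, and every augmentation has amount less than 2.

*Demands.* The columns $n-N,\dots,n-1$ are *large* and have demand $b^*:=\lfloor nA/(3N)\rfloor/n$. The columns before them have demand $1/n$. Column $n$ takes the rest, so $|b_n-2A/3|\le1$. The large columns are presented to the algorithm under uniformly permuted names.

*Costs.* We give *rank* 0 to $\lfloor m/4\rfloor$ rows and the distinct ranks $1,\dots,m-\lfloor m/4\rfloor$ to the others, uniformly at random. A row $i$ of rank $p$ has the costs

$$c_{in}:=0,\qquad c_{ij}:=(n-j)p+1\quad(j<n).$$

Supplies, names and ranks are independent.

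Suppose that rows of ranks $p<p'$ have tight arcs to $j$ and $j'$, respectively. Adding the two inequalities which express this gives $(p'-p)(j-j')\le0$. Hence tight arcs do not cross:

$$j\le j'.\tag{3.1}$$

Let $\lambda(v):=\max_{j<n}(v_j-v_n-1)/(n-j)$. A row of rank $p$ has a tight arc to column $n$ if and only if $p\ge\lambda(v)$. It has a tight arc to another column if and only if $p\le\lambda(v)$. Initially $\lambda(v)<0$. For $p\ge1$ let $s_p$ be the first step of the opening which produces prices with $\lambda(v)\ge p$, if there is one.

For $h=1,\dots,g$ let $G_h:=\{n-hg,\dots,n-(h-1)g-1\}$. These are disjoint groups of $g$ large columns. The *high side* of *cut* $h$ is $\{n\}\cup G_1\cup\dots\cup G_h$, and the other columns form its *low side*.

For every power of two $\rho$ with $g^{-1/2}\le\rho\le\varepsilon$, the *zone* $Z_\rho$ consists of the ranks $p$ with

$$\rho m/2<m/12-p\le\rho m.$$

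The number of zones is $z=\frac12\log g-O(1)=\Theta(\log n)$. In $Z_\rho$ we fix $\lceil\rho m/(3F)\rceil$ disjoint *blocks* of $F$ consecutive ranks. We identify a block with its rows. Let $A_p$ be the total supply of the rows of rank at least $p$.

**Lemma 1.** *With probability $1-o(1)$ the following holds for all zones and all $p\in Z_\rho$. We have $A_p-b_n\le2\rho m$, and at the end of the opening the row of rank $p$ sends no flow to the high side of any cut.*

**Proof.** The supplies have mean $3/2-1/(2n)$. By Kolmogorov's inequality, with probability $1-O(g^2/m)$ the sum $A$ and all $A_p$ are within $m/g$ of their means. Then

$$A_p-b_n=\tfrac32(m/12-p)+O(m/g).$$

As $m/g=o(\rho m)$, this gives $A_p-b_n\le2\rho m$ and $A_{p+1}-b_n\ge\rho m/2$.

At the end of the opening the total surplus and the total row excess are below 2, by (2.1). So the high side of a cut has load at most $b_n+g^2b^*+2\le b_n+m/g$. If the row of rank $p$ sent flow to it, then by (3.1) all flow of the later rows would go there too. The load would be at least $A_{p+1}-2$, which is too much. □

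In this event every block ends the opening with positive flow outside column $n$. Hence $s_1$ exists, and so does $s_p$ for the first rank $p$ of each block.

**Lemma 2.** *(a) The root of $s_p$ is column $n$, and just before $s_p$ no row of rank below $p$ sends flow to column $n$.*

*Now fix the supplies and the random bits of the algorithm.*

*(b) The run before the first tree step does not depend on the ranks.*

*(c) Given the names, the existence of $s_p$ and the run before it depend only on which rows hold the ranks $0,\dots,p-1$.*

*(d) Given the ranks, the existence of $s_1$ and the run before it, as seen by the algorithm, do not depend on the names.*

**Proof.** (a) Let $v$ and $v'$ be the prices before and after $s_p$. The old positive arcs are tight for $v'$, which gives the second claim. Suppose that the root is not $n$. The last row on an alternating path from the root to $n$ has a positive arc to a column $j<n$, so its rank is at most $\lambda(v)<p$. Its arc to $n$ is tight for $v'$, so its rank is at least $\lambda(v')\ge p$. This is a contradiction.

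(b) For $v=0$ the only tight arc of any row leads to column $n$ and has cost 0.

(c) Take two rankings which agree on the ranks below $p$, and suppose that the two runs have agreed so far, with $\lambda<p$. In both runs every other row has only had the tight arc to $n$, of cost 0. So the same next step is chosen. If "Maketree" returns prices with $\lambda<p$ in one run, these prices have the same tight arcs in the other run. They satisfy (2.2) there and are returned there too. Thus the runs continue to agree, or both reach $s_p$.

(d) If "Maketree" returns $v'$ with $\lambda(v')<1$, all alternating paths use only rows of rank 0. As these paths connect all columns, $v'_j=v'_n+1$ for all $j<n$. Such prices, like $v=0$, have the same tight arcs with the same costs under every naming. Now argue as in (c). □

The rows of rank 0 force the algorithm to load many columns before it can know their order.

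**Lemma 3.** *With probability $1-o(1)$ every group $G_h$ contains a column whose load is at least $D:=m/(25N)$ from the moment before $s_1$ to the end of the opening.*

**Proof.** At the first tree step, column $n$ has load more than $b_n\ge2m/3-1$. By Lemma 2(b), the part which comes from rows of rank 0 has, given the supplies and the random bits, mean at least $m/6-2$ and variance at most $m$. So it is at least $m/7$ with probability $1-o(1)$.

Put $\omega:=0$ if the algorithm does not overfill, and $\omega:=2$ otherwise. Under either hypothesis of Theorem 1 we have $n\omega\le m/100$. Consider

$$\Psi:=(\text{flow from rows of rank 0 to column } n)+\sum_{j<n}\min\{\ell_j,\,b_j+\omega\}.$$

Row steps do not decrease $\Psi$. Before $s_1$, alternating paths contain only rows of rank 0. A tree step of amount $\alpha$ therefore increases the term of $t$ by $\alpha$ and decreases the term of $r$ by at most $\alpha$. Corrections decrease $\Psi$ by at most $A/n\le2m/g^5$ in total.

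Just before $s_1$ the first term of $\Psi$ is zero, by Lemma 2(a). At that moment

$$\sum_{j\text{ large}}\min\{\ell_j,b^*\}\ge m/7-m/100-1-2m/g^5\ge m/8.$$

Call a large column *heavy* if its load is then at least $m/(20N)$. Since $b^*\le2m/(3N)$, at least $N/10$ columns are heavy. By Lemma 2(d) their positions among the large columns are uniformly random. So the probability that some group contains none of them is at most $g\cdot0.9^g$.

A column loses load only in a correction or as the root of a tree step. In the second case it had a surplus and loses less than 2. Hence a heavy column keeps a load of at least $\min\{m/(20N),\,b^*-2\}-2m/g^5\ge D$. □

A block of $Z_\rho$ with first rank $p$ is *good* if the total excess of its rows just before $s_p$ is at most $60\rho F$.

**Lemma 4.** *With probability at least $4/5-o(1)$ there are at least $z/2$ zones in which at least half of the blocks are good.*

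**Proof.** Consider a block of $Z_\rho$ with first rank $p$. Condition on the supplies, the random bits, the names and the holders of the ranks $0,\dots,p-1$. This determines $A_p$ and, by Lemma 2(c), the run before $s_p$.

Suppose that $s_p$ exists and $A_p-b_n\le2\rho m$. By Lemma 2(a), column $n$ has a surplus just before $s_p$, and all of its load comes from rows of rank at least $p$. So these rows have total excess at most $A_p-b_n\le2\rho m$. There are at least $2m/3$ of them, and the block is a uniformly random subset of size $F$. Its expected excess is thus at most $3\rho F$.

Call the block *bad* if the two suppositions hold and it is not good. By Markov's inequality this has probability at most $1/20$. Hence, with probability at least $4/5$, the fraction of bad blocks, averaged over the zones, is at most $1/4$. Then at most half of the zones have a fraction above $1/2$. In the event of Lemma 1, every block which is not bad is good. □

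From now on assume the events of Lemmas 1 and 3. By a *time* we mean a moment between two steps. Let $B$ be a good block with first rank $p$, and let $\tau$ be the time just before $s_p$. At time $\tau$ all flow of $B$ goes to column $n$. From then on $B$ has positive flow, since $60\rho<1$.

The *passage* of $B$ through a cut is the following time interval. It ends at the first time after $\tau$ at which $B$ sends no flow to the high side. It starts at the last earlier time at which $B$ sends no flow to the low side. By Lemma 1 each good block has a passage through each cut.

The *signed amount* of an augmentation of amount $\alpha$ with respect to a cut is $\alpha$ if it leads from the high to the low side, $-\alpha$ in the opposite case, and 0 otherwise.

**Lemma 5.** *(a) For a fixed cut, an augmentation belongs to the passage of at most one block.*

*(b) Let $a_{(1)},\dots,a_{(F)}$ be the supplies of a good block of $Z_\rho$ in the order of the ranks. Each of its passages contains times $\theta_0\le\dots\le\theta_F$ such that*

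$$\sum_{l=1}^F|a_{(l)}-\sigma_l|\le180\rho F,$$

*where $\sigma_l$ is the sum of the signed amounts between $\theta_{l-1}$ and $\theta_l$.*

*(c) A time interval which contains two passages of the same block contains at least $D/2$ augmentations.*

**Proof.** (a) Before an augmentation in its passage, $B$ sends flow to the high side. Afterwards it sends flow to the low side. So for the prices of this augmentation $B$ has tight arcs to both sides. By (3.1) this cannot hold for two blocks.

(b) By the same observation and (3.1), at most one row has tight arcs to both sides during such an augmentation, and this row lies in $B$. The augmenting path is simple, so it crosses the cut at most once, and only at this row. Therefore the flow from $B$ to the low side changes by exactly the signed amount.

Let $\theta_0$ be the start of the passage. Let $\theta_l$ be the first time in the passage at which the first $l$ rows of $B$ send no flow to the high side. At time $\theta_l$ the other rows of $B$ send no flow to the low side. This is clear if $\theta_l=\theta_0$. Otherwise an augmentation has just emptied a tight arc from one of the first $l$ rows to the high side, and (3.1) applies.

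Let $e_l$ be the total excess of the first $l$ rows at time $\theta_l$. Let $f_l$ be the flow which row steps of $B$ have sent to the low side between $\theta_0$ and $\theta_l$. Computing the flow from $B$ to the low side at time $\theta_l$ in two ways, we obtain

$$\sigma_1+\dots+\sigma_l+f_l=a_{(1)}+\dots+a_{(l)}-e_l.\tag{3.2}$$

Let $e\le60\rho F$ be the excess of $B$ at time $\tau$. Row excesses never grow. So the $f_l$ increase from 0 to at most $e$, and $e_l-e_{l-1}$ is at most the excess of the $l$th row at time $\tau$. As $e_0=0\le e_F$, it follows that $\sum_l|e_l-e_{l-1}|\le2e$. Taking differences in (3.2) gives the bound $3e$.

(c) Let the cuts be $h<h'$, and let $j\in G_{h'}$ be the column given by Lemma 3. At the start of the passage through $h$, all flow of $B$ goes to columns above $j$. By (3.1) the whole load of $j$, which is at least $D$, then comes from rows ranked before $B$.

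The passage through $h'$ ends later. At its end all flow of $B$ goes to columns below $j$, so the rows ranked before $B$ send nothing to $j$. An augmentation reduces their flow to $j$ by less than 2, and a row step does not reduce it. □

For the zone $Z_\rho$ put $w:=\varepsilon F/\rho$. This is an integer with $F\le w\le\varepsilon F\sqrt g$. For $q=0,1,\dots$, the times of the opening at which between $qw$ and $(q+2)w$ augmentations have been made form a *$\rho$-window*.

**Lemma 6.** *With probability $1-o(1)$, for every zone $Z_\rho$, every $\rho$-window contains fewer than $g^{3/4}$ passages of good blocks of $Z_\rho$.*

**Proof.** Suppose that a window contains $y:=\lceil g^{3/4}\rceil$ such passages. Since $2w\le m/g^{7/2}<D/2$, their blocks are distinct by Lemma 5(c). We record the following *description*.

For each of the $2w$ augmentations, padded with zero amounts if necessary, we record the positions of its two ends relative to the cuts and its amount rounded down to a multiple of $1/g$. This leaves at most $(2g(g+1)^2)^{2w}\le g^{8w}$ possibilities.

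For each of the $y$ passages we record the block, the cut, and the numbers of augmentations of the window which precede $\theta_0,\dots,\theta_F$. For one passage the number of possibilities is at most

$$2g^4\cdot g\cdot\binom{2w+F+1}{F+1}\le2g^5\,(9\varepsilon/\rho)^{F+1}.$$

A description determines, for each of its blocks, a rounded version of $(\sigma_1,\dots,\sigma_F)$. The total rounding error is at most $2w/g\le\rho F$. Replacing the supplies of the block by the corresponding $U_i$ adds an error of at most $F/n\le\rho F$. By Lemma 5(b), the vector of these $U_i$ lies in an $\ell_1$-ball of radius $182\rho F$ whose centre depends only on the description. This ball has volume

$$(364\rho F)^F/F!\le(1000\rho)^F.$$

Listed by rank, the $U_i$ are independent and uniform. So a fixed description with distinct blocks fits with probability at most $(1000\rho)^{Fy}$. We have $9000\varepsilon<0.3$ and $F\ge g$. Hence the probability that any description fits is at most

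$$g^{8w}\left(2g^5\,(9\varepsilon/\rho)\,(9000\varepsilon)^F\right)^{y}\le2^{F\sqrt g\log g-Fy}\le2^{-F}.$$

Summing over the $z$ zones proves the claim. □

**Proof of Theorem 1.** The events of Lemmas 1, 3, 4 and 6 hold together with probability at least $1/2$. Assume that they hold, and let $T$ be the number of augmentations in the opening. The *length* of a passage is the number of augmentations in it.

By Lemma 5(a) all passages together have length at most $gT$. So one of the zones $Z_\rho$ provided by Lemma 4 has passages of total length at most $2gT/z$. This zone has at least $g\rho m/(6F)$ passages.

At most $2gT/(zw)$ of them are longer than $w$. Each of the others lies in one of the at most $T/w+1$ windows. By Lemma 6,

$$\frac{g\rho m}{6F}\le\frac{2gT}{zw}+g^{3/4}\Big(\frac Tw+1\Big).$$

Multiplication by $w/g$ yields

$$\varepsilon m/6\le2T/z+g^{-1/4}(T+w).$$

Since $w=o(m)$ and $g^{-1/4}=o(1/z)$, we get $T\ge\varepsilon mz/20=\Omega(m\log n)$. □

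## 4. The algorithm RTP

STP spends $O(\log m)$ phases on a row before it can safely contract it. Our algorithm RTP releases the rest of a supply after $O(\log n)$ phases. At that point no arc of the row need be safe. We therefore keep a provisional set of arcs with large flow and rebuild it at regular intervals.

Let $c_0$ be a sufficiently large integer constant, and put

$$K:=c_0n^2,\qquad V:=8K,\qquad W:=nV.$$

Some rows are *attached*, and these have excess zero. We keep a set $H$ of arcs of attached rows. The components of the graph formed by the columns, the attached rows and $H$ are called *classes*. One column of each class is its *head*.

Tree steps and calls of "Attach" are called *operations*. Immediately after every $K$th operation of the run we call "Rebuild".

```
algorithm RTP;
x := 0; v := 0; H := ∅; every column is a head;
Δ := the largest power of two not exceeding a*;
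while Δ ≥ 1 do begin                        (the Δ-phase)
  for all unattached rows i do
    if a_i ≥ WΔ then Attach(i)
    else if ā_i ≥ Δ then make a row step of amount Δ,
      on a positive arc of i if there is one;
  while some column r has b̄_r > (1 − 1/n)Δ do begin
    choose t with b̄_t < −Δ/n;
    Maketree with root r;
    augment by Δ along the tree path from r to t;
    end;
  Δ := Δ/2;
  end;
```

```
procedure Attach(i);
begin
let (i, j) be an arc of i with the largest flow; α := ā_i;
make a row step of amount α on (i, j);
declare i attached and add (i, j) to H;
move α along H from j to the head of its class;
end;
```

```
procedure Rebuild;
begin
H := the arcs of attached rows with flow at least VΔ;
choose a head in every class;
for all positive arcs (i, j) ∉ H of attached rows do
  move (x_ij mod Δ) from (i, j) to an arc of i in H;
for all columns j which are not heads do
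  move (b̄_j mod Δ) along H from j to the head of its class;
end;
```

Residues are taken in $[0,\Delta)$. All moves in the two procedures are corrections. The column $t$ exists because $\sum_j\bar b_j\le0$.

## 5. Complexity and correctness

**Theorem 2.** *For all $m\ge n\ge2$ there is a deterministic dual tree algorithm which solves TP with $O(m\log n)$ augmentations in total. It takes $O(m\log n\,(k+n\log n))$ arithmetic operations, where rounding down to an integer or to a power of two counts as one operation.*

If $m<n^4$ then $\log m=O(\log n)$, and STP has these bounds [7, Theorem and Lemma 7]. So we assume $m\ge n^4$ and analyse RTP.

We will use that in a forest on the rows and columns

$$\sum_{i:\ \deg i\ge1}(\deg i-1)\le n-1.\tag{5.1}$$

**Lemma 7.** *Outside the two procedures the following statements hold in the $\Delta$-phase.*

*(a) The positive arcs form a forest.*

*(b) Every attached row has an arc in $H$, and every arc of $H$ carries at least $V\Delta/2$.*

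*(c) The flows outside $H$, and the $\bar b_j$ of all columns other than heads, are multiples of $\Delta$.*

*All steps keep $x\ge0$, and the final flow is optimal.*

**Proof.** We use induction on the steps. A new positive arc is the first arc of its row or belongs to the tree of "Maketree". This gives (a).

No row is attached in the first phase. An unattached row enters each phase with excess below $2\Delta$, so $\alpha<2\Delta$ in "Attach". An attached row ships at least $nV\Delta$, so one of its arcs carries at least $V\Delta$. By (5.1), "Rebuild" makes fewer than $2n$ corrections, each of amount below $\Delta$.

Whenever an arc is put into $H$ it carries at least $V\Delta$. Until $H$ is next redefined it loses less than $(2n+2K)\Delta\le V\Delta/2$. This gives (b).

Statement (c) is established by "Rebuild" and preserved by all other steps and by halving $\Delta$. By (b) and (c) every positive arc carries at least $\Delta$, so the tree steps are admissible.

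All flows are integers. After the phase $\Delta=1$ we have $\bar a_i=0$ and $\bar b_j\le0$ for all $i$ and $j$. By (2.1) this implies (1.1). □

A column is *activated* in the $\Delta$-phase if $\bar b_j>(1-1/n)\Delta$ at the start of the phase. This does not happen in the first phase. Define

$$\nu(\Delta):=|\{i:\Delta\le a_i<2W\Delta\}|,\qquad \mu(\Delta):=\sum_{i:\ a_i<2W\Delta}\min\{1,a_i/\Delta\}\ \ge\ \nu(\Delta).$$

Only rows counted by $\nu(\Delta)$ make row steps in the $\Delta$-phase. Summing geometric series for each row gives

$$\sum_\Delta\mu(\Delta)=O(m\log W)=O(m\log n),\qquad\sum_{\Delta'\le\Delta}\nu(\Delta')\Delta'\le2\mu(\Delta)\Delta\le2A.\tag{5.2}$$

**Lemma 8.** *(a) A phase with $X$ activations and $R$ calls of "Rebuild" has at most $X+2\nu(\Delta)+2nR$ tree steps.*

*(b) From the start of the $\Delta$-phase on, the amounts of all augmentations add up to at most $40(n+\mu(\Delta))\Delta$.*

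*(c) The amounts of all corrections add up to at most $A/n$.*

**Proof.** Let

$$\Phi:=\sum_j\max\{0,\lceil\bar b_j/\Delta-1+1/n\rceil\}.$$

At the start of the phase $\bar b_j\le2(1-1/n)\Delta$ for all $j$, so $\Phi=X$. A tree step lowers $\Phi$ by one, since it leaves $\bar b_t<(1-1/n)\Delta$. The treatment of a row raises $\Phi$ by at most 2, and "Rebuild" raises it by at most $2n$. This proves (a).

Write $\nu$ for $\nu(\Delta)$, and let $M$ be the number of tree steps of the phase. We have $R\le1+(M+\nu)/K$ and $X\le n$. For $K\ge6n$, part (a) gives $M\le6n+5\nu$, and then $R\le2+6\nu/K$. So the phase has at most $M+\nu+2nR\le10(n+\nu)$ augmentations, each of amount below $2\Delta$. Now (b) follows from (5.2).

"Attach" moves less than $2a_i/W$ for row $i$. "Rebuild" moves flow only if some row is attached, and then $\Delta\le A/W$. It moves at most $2nR\Delta\le4n\Delta+12n\nu\Delta/K$ per phase. By (5.2) the total is at most $2A/W+8nA/W+24nA/K$, which is at most $A/n$ for $c_0\ge26$. □

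By (c), RTP is a dual tree algorithm. It remains to count the activations. The calls of "Rebuild" divide the run into *epochs*. A phase other than the first is *quiet* if $\mu(\Delta)<n$. An epoch is *exceptional* if it contains the start of a quiet phase at which some arc $e\notin H$ of an attached row carries at least $2V\Delta$.

**Lemma 9.** *The exceptional epochs contain $O(n^4)$ activations in total.*

**Proof.** Let $e$ be as in the definition, and let $e'$ be an arc of the same row in $H$. By Lemma 8(b) no arc will lose as much as $80n\Delta\le V\Delta/2$ in the rest of the run. So $e$ and $e'$ stay positive, and $e$ belongs to $H$ in all later epochs.

Thus different exceptional epochs yield different arcs $e$, and each of them lies at a row of degree at least 2 in the final forest. By (5.1) there are fewer than $2n$ such arcs.

A phase with an activation contains an operation, and its first operation lies in the epoch in which the phase starts. Hence an epoch contains at most $nK$ activations. The total is at most $2n^2K$. □

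For a class $C$ let $\beta(C)$ be the total supply of its rows minus the total demand of its columns. Within an epoch this number changes only when a row is attached to $C$.

**Lemma 10.** *Only heads are activated. If the head of $C$ is activated in a quiet $\Delta$-phase which starts in an epoch that is not exceptional, then*

$$\Delta/n\le|\beta(C)|<4nW\Delta.$$

**Proof.** We consider the start of the phase, where Lemma 7(c) still holds for $2\Delta$. For a column which is not a head, $\bar b_j$ is a multiple of $2\Delta$ and less than $2\Delta$. So this column is not activated.

The difference $\sum_{j\in C}\bar b_j-\beta(C)$ equals the flow into the columns of $C$ on arcs outside $H$, minus the flow out of the rows of $C$ on arcs outside $H$. It is a multiple of $2\Delta$. Hence $\beta(C)\equiv\bar b_r\pmod{2\Delta}$ for the head $r$. Since

$$(1-1/n)\Delta<\bar b_r\le2\Delta-2\Delta/n,$$

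the lower bound follows.

In a quiet phase the unattached rows start with total supply below $2nW\Delta$ and total excess below $2n\Delta$. The total surplus is below $2n\Delta$, so $|\sum_{j\in C}\bar b_j|<4n\Delta$ by (2.1). By (5.1) the attached rows have fewer than $n$ positive arcs outside $H$. Each carries less than $2V\Delta$, since the epoch is not exceptional. Therefore

$$|\beta(C)|<4n\Delta+2nW\Delta+2nV\Delta\le4nW\Delta.\qquad\square$$

**Proof of Theorem 2.** Let $M$ and $R$ now be the numbers of tree steps and of calls of "Rebuild" in the whole run. Then $R\le(M+m)/K$.

A phase which is not quiet has at most $\mu(\Delta)$ activations. By (5.2) these add up to $O(m\log n)$. By Lemma 9 and $m\ge n^4$, the exceptional epochs have $O(m)$ activations.

For the other activations, divide the life of each class within an epoch at the moments when a row is attached to it. This gives at most $n(R+1)+m$ pieces, on each of which $\beta$ is constant. By Lemma 10 a piece has at most $L:=\log(4n^2W)+1$ of these activations.

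Summing Lemma 8(a) over the phases, we get

$$M\le O(m\log n)+(L+2)nR\le O(m\log n)+\frac{(L+2)n}{K}\,(M+m).$$

Since $L=\log(32c_0n^5)+1$, the fraction is at most $1/2$ for all $n\ge2$ if $c_0$ is large. So $M=O(m\log n)$. The number of activations and the number of augmentations, which is at most $M+m+2nR$, obey the same bound.

Nothing happens in a phase with $\nu(\Delta)=0$ and no activation. We skip these phases by passing directly to the largest smaller power of two $\Delta$ such that $\Delta\le a_i$ for an unattached row or $(1-1/n)\Delta<\bar b_j$ for a column. If there is none, we stop. Then $O(m\log n)$ phases remain.

A tree step takes time $O(k+n\log n)$. A correction, a redefinition of $H$ and the scan of the rows in a phase each take time $O(m)=O(k)$. Finding the first arcs of all rows takes time $O(mn)$. This gives the stated running time, and all numbers have polynomial size. □

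**Remark 1.** STP itself does not achieve the bound of Theorem 2. Let $n=2$ and let $m$ be a power of two. Take $a_1=m$, $a_i=m-1$ for $i>1$, $c_{i1}=0$, $c_{i2}=i$ and $|b_1-b_2|\le1$. No arc is ever contracted. In each phase from the fourth on, $m/2-O(1)$ rows add $\Delta$ to column 1, and all but $O(1)$ of these units have to be moved one at a time. So STP makes $\Omega(m\log m)$ augmentations, while RTP makes $O(m)$.

**Remark 2.** The proof of Theorem 1 uses that row steps are never undone and that "Maketree" is rooted at a surplus column. It also counts every augmentation, even when several of them use the same tree. We make no claim about algorithms which give up one of the first two properties, or about the number of distinct trees.
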